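# On Recovering Any Number of Objectives from Four-Outcome Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective reward learning from an expert who compares two options and answers *better*, *worse*, *indifferent*, or *incomparable*. Drago et al. (2026) conjectured that these four outcomes identify the reward only when the number $d$ of objectives is small. We show that, given rich enough comparisons, there is no such limit. For $d\ge4$, *every* rationality model that meets their desiderata, together with natural symmetry and regularity conditions, identifies linearly independent objectives up to relabeling. The only exceptional dimension is $d=3$. Then, we give a polynomial-time algorithm that recovers $d$ and the objectives from adaptive comparisons under an *unknown* symmetric log-concave model. It leaves undetermined only the unit of measure and one bounded scalar, and neither can be identified in general. For experts who apply the Pareto rule to noisy utilities, it learns the whole Pareto front without knowing the noise law. Finally, we show that non-adaptive learners need exponentially many comparisons.

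## 1 Introduction

In *reinforcement learning* (RL), the task is specified by a reward function, which is often hard to write down. *Preference-based RL* infers it from pairwise comparisons (Christiano et al., 2017). For one linear objective, the problem is well understood: under the Bradley-Terry model, a convex program recovers the reward from polynomially many comparisons (Zhu et al., 2023).

An expert with several objectives may rationally refuse to rank two options (Aumann, 1962). *Comparison-based RL* (CbRL, Drago et al., 2026) treats this refusal as a label, and seeks a vector reward and its Pareto front from four possible answers.

The available guarantees fall short of this goal. The *multi-objective Bradley-Terry* (MOBT) model of Drago et al. (2026) identifies the reward only up to a continuum of rotations when $d\ge3$. It cannot meet all of their desiderata when $d\ge4$, and its likelihood is non-convex. They conjecture that the first obstacle is intrinsic, i.e., that four outcomes can identify only boundedly many objectives.

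We show that the obstacle comes from the model. The desiderata themselves *force* identifiability when $d\ge4$, and the geometry behind this fact can be exploited efficiently (Table 1). Appendix A discusses related works and the origin of our tools.

| | Drago et al. (2026) | Theorem 2 |
|---|---|---|
| Rationality model | MOBT | unknown, nonparametric |
| Number of objectives | known | learned |
| Comparisons | i.i.d. trajectory pairs | chosen adaptively |
| Ambiguity for large $d$ | rotations and one scalar | relabeling and two scalars (only relabeling if the model is known) |
| Computation | non-convex program | polynomial time |

*Table 1: Reward recovery in CbRL.*

**Original Contributions.**

- In Section 2, we define two nonparametric classes of models, and exhibit a model that meets all the desiderata for every $d$ (Proposition 1).
- In Section 3.1, we refute the conjecture for rich comparison designs (Theorem 1).
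- In Sections 3.2 and 3.3, we give our main result, a polynomial-time algorithm that recovers any number of objectives (Theorem 2), and derive two-sided guarantees on the Pareto front (Corollary 1).
- In Section 3.4, we show that adaptivity and rich comparisons are both necessary (Propositions 2 and 3).

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for the basis vectors, $\Delta$ for the probability simplex in $\mathbb R^d$, and $\mathfrak S_d$ for the group of permutation matrices. Let $\mathbf A=\mathbf 1\mathbf 1^\top/d$, $\Pi=I-\mathbf A$, $\mathcal H=\mathbf 1^\perp$, and $T_c=\mathbf A+c\,\Pi$. Vector inequalities are coordinate-wise, $\|\cdot\|$ is the Euclidean or operator norm, and $g$ is a standard Gaussian vector. Throughout, $d\ge2$, and running time counts real arithmetic operations.

## 2 Framework for Unknown Experts

In this section, we recall the CbRL setting and state our assumptions on the expert.

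**Comparison Feedback.** A trajectory $\tau$ has known features $\phi(\tau)\in\mathbb R^k$ and unknown utility $M\phi(\tau)\in\mathbb R^d$. Given two options with feature difference $x$, the expert independently draws a label in $\{\succ,\prec,\sim,\parallel\}$ from $f(\cdot\mid Mx)$. The map $f$ is the *rationality model*.

**Assumption 1 (Independent Objectives).** The matrix $M\in\mathbb R^{d\times k}$ has rank $d$.

**Assumption 2 (Chosen Comparisons).** The learner can request a label for any $x\in\mathbb R^k$.

Our algorithm only uses vectors of polynomial norm. Suppose that the convex hull of the trajectory feature differences contains the ball of radius $r$. Then $x$ is realized by two lotteries over batches of $\lceil\|x\|/r\rceil$ trajectories, evaluated by expected utility as in Dubra et al. (2004).

**Rationality Models.** Our identifiability result concerns the following class.

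**Definition 1 (Admissible Model).** A continuous model $f$ is *admissible* if:

- **(D1) Limits.** The unique mode at $0$ is $\sim$. For $t\in\{-1,1\}^d$, the law $f(\cdot\mid st)$ converges as $s\to+\infty$. The unique mode of the limit is $\succ$ for $t=\mathbf 1$, $\prec$ for $t=-\mathbf 1$, and $\parallel$ otherwise.
- **(D2) Dominance.** At every nonzero $\delta\ge0$, the label $\succ$ is strictly more likely than each of $\prec$ and $\parallel$. The symmetric statement holds for $\delta\le0$.
- **(D3) Neutrality.** $f(\cdot\mid P\delta)=f(\cdot\mid\delta)$ for every $P\in\mathfrak S_d$.
- **(D4) Monotonicity.** The margin $m(\delta)=f(\succ\mid\delta)-f(\prec\mid\delta)$ is nondecreasing in each coordinate.
- **(D5) Local indifference.** The set where $\sim$ is the unique mode is bounded.

Conditions (D1) and (D2) are the desiderata of Drago et al. (2026). Condition (D3) says that the names of the objectives do not matter, as identification up to relabeling presupposes. Differences in their scales are absorbed by $M$.

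An efficient algorithm needs quantitative conditions. Fix an *acceptance event*, either $\{\succ\}$ or $\{\succ,\sim\}$, known to the learner. Let $F(\delta)$ be its probability.

**Definition 2 (Regular Model).** Let $L\ge2$ and $\rho\in(1,2]$. A model is *$(L,\rho)$-regular* if:

- **(R1)** $F$ is permutation invariant and log-concave;
- **(R2)** $F(\delta)\ge1/L$ whenever $\delta\ge-\mathbf 1/L$;
- **(R3)** $F\big(L(\mathbf 1-\rho e_1)\big)\le1/(2L)$.

Condition (R2) is a quantitative form of dominance. Condition (R3) says that a large loss in one objective is rarely accepted in exchange for gains in the others. With $\rho=2$, it concerns a direction already constrained by (D1), and a smaller $\rho$ is a stronger requirement. Only $F$ must be log-concave, so there is no conflict with the non-convexity result of Drago et al. (2026).

**Definition 3 (Noisy Pareto Model).** Let $\xi\in\mathbb R^d$ have an exchangeable log-concave law, possibly degenerate, with $\Pr(\|\xi\|_\infty\le1/2)\ge2/3$. The expert accepts the first option if $\delta+\xi\ge-\mathbf 1$, and the second if $\delta+\xi\le\mathbf 1$. The label is $\succ$ or $\prec$ if only the first or only the second is accepted, $\sim$ if both are, and $\parallel$ if neither is.

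**Proposition 1 (Models for Every $d$).** *There is an absolute constant $C$ such that every noisy Pareto model is $(L,\rho)$-regular for all $\rho\in(1,2]$ and $L\ge\frac{C}{\rho-1}\log\frac2{\rho-1}$. If $\xi=\xi_0\mathbf 1$ with $\xi_0$ a centered logistic variable, the model is also admissible.*

The logistic case extends the tie model of Rao and Kupper (1967).

## 3 Recovering the Objectives

In this section, we characterize what comparisons identify, and then show how to compute it. Proofs are in Appendix B.

### 3.1 Identifiability in Every Dimension but Three

Let $c_d=\frac{d-2}{2(d-1)}$, with $1/c_2=+\infty$.

**Theorem 1 (Identifiability up to Relabeling).** *Let $d\neq3$. Let $f$ and $f'$ be admissible models with $d$ and $d'$ objectives, and let $M$ and $M'$ have full row rank. Suppose that $f(\cdot\mid Mx)=f'(\cdot\mid M'x)$ for every $x\in\mathbb R^k$. Then $d'=d$, and:*

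1. *if $f'=f$, then $M'=PM$ for some $P\in\mathfrak S_d$;*
2. *in general, $M'=\lambda T_cPM$ for some $P\in\mathfrak S_d$, $\lambda>0$, and $c\in(c_d,1/c_d)$.*

*Every such $\lambda$ and $c$ occurs. For $d=3$, both items fail.*

Thus, a known model identifies each objective exactly. An unknown model adds only two scalars to the ambiguity, whatever $d$ is.

The reason is that, for $d\ge4$, any linear symmetry of $f$ beyond relabelings would force $T_{-1}$ to be a symmetry. This map sends the conflict direction $(-1,1,\dots,1)$ into the nonnegative orthant, contradicting (D1) and (D2).

### 3.2 Polynomial-Time Estimation

We now state our main result. Let $\underline c=\frac{d/\rho-1}{d-1}$.

**Theorem 2 (Efficient Recovery under an Unknown Model).** *Let the expert be $(L,\rho)$-regular, with $\rho\le6/5$ if $d\le6$. Let Assumptions 1 and 2 hold, and let the $d$ singular values of $M$ lie in $[1/L,L]$. There is an algorithm that, given only $k$, $L$, and $\varepsilon,\zeta\in(0,1)$, outputs $d$ and a matrix $\widehat M$ such that, with probability at least $1-\zeta$:*

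$$\|\widehat M-\lambda T_cPM\|\le\lambda\varepsilon\qquad\text{for some }P\in\mathfrak S_d,\ \lambda>0,\ c\in[\underline c,1].\tag{1}$$

*It uses $\mathrm{poly}(k,L,1/\varepsilon,\log(1/\zeta))$ comparisons and time, and its queries have norm $\mathrm{poly}(k,L)$. If it can also evaluate $F$, it achieves $\lambda=c=1$.*

For $d\ge7$, the theorem covers every regular model. For $\rho=2$, we have $\underline c=c_d$, which matches the ambiguity of Theorem 1. In general, $1-\underline c\le2(\rho-1)$.

The algorithm never fits $f$. It first solves a convex program to find coordinates in which the hidden permutations act orthogonally. It then cuts the acceptance region with a hyperplane on which the mean utility is constant. The cut is an unknown convex body, squeezed between two simplices. A suitably weighted third moment of its normals is a nonzero permutation-invariant tensor, and this tensor reveals the objectives.

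### 3.3 Recovering the Whole Pareto Front

Let $\psi(\pi)$ be the feature expectation of a policy $\pi$. Assume that these vectors form a compact set of diameter at most $\Lambda$. A policy $\pi$ is *$\epsilon$-Pareto optimal* if no $\pi'$ satisfies $M(\psi(\pi')-\psi(\pi))>\epsilon\mathbf 1$.

**Corollary 1 (Two-Sided Front Guarantees).** *Suppose that Equation (1) holds, and let $\varepsilon'=\varepsilon+(1-c)\|M\|$.*

1. *For $w\in\Delta$, every maximizer of $w^\top\widehat M\psi(\pi)$ is $\varepsilon\Lambda$-optimal for the true weight $P^\top T_cw\in\Delta$, hence $\varepsilon\Lambda$-Pareto optimal. These true weights cover $\{w^*\in\Delta:w^*\ge(1-c)\mathbf 1/d\}$.*
2. *Every policy on the Pareto front of $\widehat M$ is $\varepsilon'\Lambda$-Pareto optimal. For every $\pi$, that front contains a $\widehat\pi$ with $M\psi(\widehat\pi)\ge M\psi(\pi)-\varepsilon'\Lambda\mathbf 1$.*
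3. *If $F$ is known, or the expert is an unknown noisy Pareto model, then $\varepsilon'\le2\varepsilon$ is achievable in polynomial time.*

Even with $\rho=2$, item 1 reaches weights that put mass $1/2$ on any one objective. For $d\ge4$, the guarantee for MOBT only reaches weights within $O(1/d)$ of uniform. In the second case of item 3, the query norm grows polynomially with $1/\varepsilon$.

### 3.4 Necessity of Adaptive and Rich Comparisons

Assumption 2 gives more than a dataset of trajectory pairs. The next two results show that neither of its two features can simply be removed.

**Proposition 2 (Adaptivity Is Necessary).** *Let $k=d$, $L=6\sqrt d$, $\rho=6/5$, and $\varepsilon<1/\sqrt d$, and let the expert be the noisy Pareto model with $\xi=0$. Suppose that a learner fixes its queries before seeing any label, and achieves Equation (1) with probability $2/3$ for every $M$ allowed by Theorem 2. Then it uses at least $(10/7)^{d-1}/9$ comparisons.*

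**Proposition 3 (Single Trajectories May Not Suffice).** *There are an MDP and two rewards with $d=7$ independent objectives such that every neutral model gives the same label law under both rewards, on every trajectory pair. Yet, one policy is Pareto optimal for one reward and is not $0.1$-Pareto optimal for the other.*

## 4 Discussion and Open Challenges

**Identifiability.** Four outcomes place no limit on the number of objectives. The actual limits come from which comparisons can be asked. Indeed, the proof of Proposition 3 works for any number of outcomes. It is open which MDPs allow recovery from single trajectories.

**Assumptions.** We rely on neutrality and on linearly independent objectives. For $d\in\{4,5,6\}$, Theorem 2 needs $\rho\le6/5$, although Theorem 1 gives identifiability from the original desiderata. We do not address the optimization of the MOBT likelihood.

**Sample Complexity.** The polynomial in Theorem 2 has a large degree, which we have not optimized. The optimal rate, and an algorithm economical enough for human experts, remain open.

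## A Extended Related Works

**Multi-Objective Feedback.** Other approaches make objectives identifiable by asking more of the expert, such as one label per objective (Dai et al., 2024) or labels under a prescribed weighting (Mu et al., 2025). Flanigan and Si (2026) give limits of local comparisons in a different model of plural priorities. Ge et al. (2024) study active comparisons for one linear utility. We know of no earlier polynomial-time recovery of many objectives from four-outcome labels under an unknown model.

**Learning Convex Sets.** A dominance cone is an intersection of halfspaces. Such sets can be learned from examples and noiseless membership queries (Kwek and Pitt, 1998), whereas the passive distribution-free algorithm of Alman et al. (2026) takes subexponential time. Our acceptance regions may be curved, and need not have any facet aligned with an objective.

The scheme of whitening and then using a higher moment is due to Frieze et al. (1996) for parallelepipeds. The work closest to our algorithm is Anderson et al. (2013), who learn a simplex from its third moment; see also Anandkumar et al. (2014). In those works, the shape is known up to a linear or affine map. Here it is unknown, and the new step is a third moment that provably does not vanish for any regular model.

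**Technical Tools.** Lemma 1 is a variant of the classification of Li and Whitney (1996). Lemma 3 collects standard facts, following Flaxman et al. (2005) and Lee et al. (2018). Lemma 4 is a version of the $\ell$-position of Figiel and Tomczak-Jaegermann (1979).

## B Omitted Proofs

The lemmas used below are stated and proved in Appendix C.

### B.1 Proof of Proposition 1

Take the acceptance event $\{\succ,\sim\}$, so that $F(\delta)=\Pr(\xi\ge-\mathbf 1-\delta)$. This is the measure of a translated orthant under an exchangeable log-concave law, which gives (R1). For $\delta\ge-\mathbf 1/2$, we have $F(\delta)\ge2/3$, which gives (R2).

By Borell's lemma (Borell, 1974), a log-concave variable with $\Pr(|\xi_1|\le1/2)\ge2/3$ satisfies $\Pr(|\xi_1|>s)\le2^{-s}$ for $s\ge1/2$. Since $F(L(\mathbf 1-\rho e_1))\le\Pr(\xi_1\ge L(\rho-1)-1)$, condition (R3) follows.

In the logistic case, let $\sigma$ be the distribution function of $\xi_0$. Then:

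$$F(\delta)=\sigma(1+\min_i\delta_i),\qquad f(\succ\mid\delta)=\sigma\big(\min\{1+\min_i\delta_i,\ \max_i\delta_i-1\}\big).$$

Continuity, (D1), and (D3) are immediate. For nonzero $\delta\ge0$, we have $f(\succ\mid\delta)>\sigma(-1)\ge1-F(\delta)$, which gives (D2) by symmetry. Finally, $m(\delta)=F(\delta)-F(-\delta)$ gives (D4), and $f(\sim\mid\delta)\le\sigma(1-\|\delta\|_\infty)$ gives (D5). ∎

### B.2 Proof of Theorem 1

**Reduction to a Linear Map.** Let $\mathcal I$ be the set where $\sim$ is the unique mode of $f$. It is a bounded neighborhood of $0$. Hence, $x\in\ker M$ if and only if $\sim$ is the unique mode on the whole line $\mathbb Rx$. The same holds for $M'$, so $\ker M=\ker M'$. Therefore, $d'=d$, $M'=UM$ with $U$ invertible, and $f=f'\circ U$.

Let $t=\mathbf 1-2e_1$. By (D1), $\parallel$ is more likely than $\succ$ at $st$ for large $s$. By (D2), any invertible $U$ with $f=f'\circ U$ must then satisfy:

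$$Ut\not\ge0.\tag{2}$$

Moreover, $T_ct=(1-2/d)\mathbf 1-2c\,\Pi e_1$, so that:

$$T_ct\ge0\iff-(d-2)/2\le c\le c_d.\tag{3}$$

**Known Model.** Let $G$ be the group of invertible $U$ with $f\circ U=f$. It contains $\mathfrak S_d$, is closed, and preserves $\mathcal I$. Hence, it is compact.

Consider the convex cone $\mathcal C=\{v:m(\delta+sv)\ge m(\delta)\text{ for all }\delta\text{ and }s\ge0\}$. It is $G$-invariant, and contains the nonnegative orthant by (D4). It is not all of $\mathbb R^d$, since $m(\mathbf 1)>0>m(-\mathbf 1)$.

The Haar average of $U\mathbf 1$ over $G$ lies in the interior of $\mathcal C$, so it is nonzero. It is fixed by $G\supseteq\mathfrak S_d$, so it is a multiple of $\mathbf 1$. Thus, $G$ fixes $\mathbf 1$.

The group $G$ also preserves an inner product. Its matrix commutes with $\mathfrak S_d$, so it has the form $a\mathbf A+b\Pi$. Hence, $G$ preserves $\mathcal H$ and acts orthogonally on it. For $d=2$, this gives $G=\mathfrak S_2$. For $d\ge4$, Equations (2) and (3) give $T_{-1}\notin G$, and Lemma 1(ii) gives $G=\mathfrak S_d$. This proves item 1.

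**Unknown Model.** Both $f$ and $f'$ have symmetry group $\mathfrak S_d$, so $U$ normalizes $\mathfrak S_d$. By Lemma 1(i), $U=\lambda T_cP$. Condition (D2) at $\mathbf 1$ gives $\lambda>0$.

Apply Equations (2) and (3) to $U$ and $U^{-1}$. Neither $c$ nor $1/c$ lies in $[-(d-2)/2,c_d]$. For $d\ge4$, this interval contains $[-1,0]$, so $c\in(c_d,1/c_d)$. For $d=2$, the map $T_{-1}$ is a permutation, so we can take $c>0$.

**Tightness.** Let $f$ be the logistic model of Proposition 1, and let $c\in(c_d,1]$. The matrix $T_c$ is invertible and has nonnegative entries. It maps every sign vector other than $\pm\mathbf 1$ to a vector with entries of both signs, because $(1-c)(1-2/d)<c$. Hence, $f\circ(\lambda T_c)$ is admissible, and $(f\circ(\lambda T_c),M)$ is indistinguishable from $(f,\lambda T_cM)$. Exchanging the two pairs gives $1/c$.

For $d=3$, take MOBT with softmax scores $s/2$, $-s/2$, $1$, and $\|\Pi\delta\|/2$ for $\succ$, $\prec$, $\sim$, and $\parallel$, where $s=\mathbf 1^\top\delta$. It satisfies (D1) and (D2) (Drago et al., 2026, Appendix C), and clearly (D3) and (D5). Each score changes at rate at most $1/2$ along $e_i$. Thus, with $S$ the softmax denominator, $\partial_im\ge(\cosh(s/2)-|\sinh(s/2)|)/S>0$, which gives (D4). This model is invariant under every rotation of $\mathcal H$. ∎

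### B.3 Proof of Theorem 2

We write *poly* for a known bound of the form $(kL)^{O(1)}$. A quantity is *estimable* if, for all $\eta$ and $\zeta$, it can be approximated within $\eta$ with probability $1-\zeta$, at cost $\mathrm{poly}(k,L,1/\eta,\log(1/\zeta))$ and with queries of poly norm. A function is estimable if its value at a given point is, at a cost also polynomial in the norm of the point.

We define a sequence of exact quantities and show that each is estimable from the previous ones. The sequence has constant length, so the total cost is polynomial. A union bound over all calls controls the failure probability.

Let $h$ be the gauge of the convex set $\{F\ge1/(2L)\}$, and define:

$$n(\delta)=\max\{h(\delta),h(-\delta)\},\qquad h_B(x)=\max\{h(Mx),\|x\|/B\}.$$

By Lemma 2, $n$ is a permutation-invariant norm, and $h_B$ is estimable for every poly $B\ge1$.

**Step 1: Number of Objectives.** Let $\beta=1/(3k^{3/2}L^2)$ and $B=4/\beta$. The norm $\nu(x)=\max\{n(Mx),\|x\|/B\}$ equals $\max\{h_B(x),h_B(-x)\}$, so it is estimable. By Lemma 4, we can compute a positive definite $\widehat W$ such that, for every $x$:

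$$\tfrac12\|\widehat W^{-1}x\|\le\nu(x)\le3k\|\widehat W^{-1}x\|.$$

On the row space of $M$, Lemma 2(ii) gives $\nu(x)\ge\|x\|/(L^2\sqrt k)$, hence $\|\widehat W^{-1}x\|\ge\beta\|x\|$. On $\ker M$, we have $\|\widehat W^{-1}x\|\le\beta\|x\|/2$. By the min-max principle, exactly $d$ eigenvalues of $\widehat W^{-1}$ are at least $\beta$. This determines $d$.

Fix a matrix $V\in\mathbb R^{k\times d}$ of orthonormal eigenvectors for these eigenvalues. On its range, $\nu(x)\ge2\|x\|/B$, and therefore:

$$n(Mx)=\nu(x)\ge2\|x\|/B\qquad\text{for }x\in\operatorname{range}V.\tag{4}$$

**Step 2: Symmetric Coordinates.** By Equation (4), $y\mapsto n(MVy)$ is an estimable norm on $\mathbb R^d$. Let $W$ be its positive definite minimizer from Lemma 4. Then $X=VW$ is estimable. Set $Z=MX$.

By the change of variables $Z=MVW$, the matrix $Z$ minimizes the functional $J_n$ of Lemma 4. Thus, $Z=W_nO$ for an orthogonal $O$. Since $n$ is permutation invariant and $W_n$ is unique, $W_n$ commutes with $\mathfrak S_d$. Hence:

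$$Z=(a\mathbf A+b\Pi)\,O,\qquad a,b\in[1/L,\,2d^{3/2}L],\tag{5}$$

where the bounds follow from Lemmas 2(ii) and 4(ii).

**Step 3: The Reward up to $Z$.** We show that $N=Z^{-1}M$ is estimable. Let $\Phi(y)=n(Zy)$, and let $y_j$ be the $j$-th column of $N$. By Lemma 4(ii), $y_j=\mathbb E[g\,\partial_{y_j}\Phi(g)]$.

By Lemma 3(ii), we can replace the derivative by a difference quotient with a small step $\eta$. The quotient does not require knowing $y_j$, because $\Phi(g+\eta y_j)=n(M(Xg+\eta e_j))$.

By Equation (4), this value equals $\nu(Xg+\eta e_j)$ unless $\|Xg\|\le\eta(BL^2+1)$. That event has probability at most $\eta\cdot$poly, and the difference quotients of both $\Phi$ and $\nu$ are poly-bounded. So $N$ is estimable, and:

$$M=(a\mathbf A+b\Pi)\,ON.\tag{6}$$

**Step 4: The Diagonal.** We estimate $u=O^\top\mathbf 1/\sqrt d$. Write $p=h(\delta)$ and $q=h(-\delta)$, and define:

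$$D(\delta)=\max\{q,n(\delta)/2\}-\max\{p,n(\delta)/2\}.$$

By Equation (4), we can replace $h$ by $h_B$ in this formula when $\delta=MXy$. So $y\mapsto D(Zy)$ is estimable.

We claim that $\partial_{\mathbf 1}D\ge1/(2L)$ almost everywhere. Since $D$ is odd, it suffices to consider $p\ge q$, where $D=\max\{q-p,-p/2\}$. Since $h$ is nonincreasing, $\partial_{\mathbf 1}q\ge0$ and $\partial_{\mathbf 1}p=-\|\nabla h(\delta)\|_1$. By Euler's identity and Lemma 2(ii):

$$\|\nabla h(\delta)\|_1\|\delta\|_\infty\ge p=n(\delta)\ge\|\delta\|_\infty/L.$$

So $\partial_{\mathbf 1}p\le-1/L$, which proves the claim.

Both $D$ and the law of $Zg$ are permutation invariant. Hence, $\mathbb E\nabla D(Zg)=\gamma\mathbf 1/d$ with $\gamma\ge1/(2L)$. Gaussian integration by parts gives:

$$\mathbb E[D(Zg)\,g]=Z^\top\mathbb E\nabla D(Zg)=\frac{a\gamma}{\sqrt d}\,u.$$

This vector is estimable and has norm at least 1/poly. So $u$ and $Q=I-uu^\top$ are estimable.

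**Step 5: A Slice between Two Simplices.** Let $v_i=O^\top\Pi e_i$, $R=L^2\sqrt d$, and $\ell=b/(aL^2)$. By Equation (5):

$$Z(Ru-Qy)=aL^2(\mathbf 1-\ell\,\Pi Oy),\qquad aL^2\ge L.$$

Let $\chi$ be the gauge of the convex set $\{y:h(Z(Ru-Qy))\le1\}$. Since $(\Pi Oy)_i=\langle v_i,y\rangle$, Lemma 2(iii) gives:

$$\underline c\,\ell\max_i\langle v_i,y\rangle\le\chi(y)\le\ell\max_i\langle v_i,y\rangle.\tag{7}$$

We show that $\chi$ is estimable. Our assumptions give $\underline c\ge5/12$, and $\|Qy\|/d\le\max_i\langle v_i,y\rangle\le\|Qy\|$. So $\chi(y)/\|Qy\|$ lies between 1/poly and poly. We return $0$ if $\|Qy\|$ is negligible.

Otherwise, consider $s\mapsto h(Z(Ru-sQy))$. This function is convex, vanishes at $0$, and equals $1$ at $s=1/\chi(y)$. It is therefore at most $s\chi(y)$ before that point and at least $s\chi(y)$ after it, so bisection with approximate values locates the point. All vectors $x=X(Ru-sQy)$ involved have poly norm. For a large enough poly $B'$, the values $h(Mx)$ and $h_{B'}(x)$ agree whenever either exceeds $1/2$, which is all the bisection needs.

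**Step 6: A Non-Vanishing Third Moment.** We estimate $\mathcal T_0=\sum_iv_i^{\otimes3}$, which satisfies $\|\mathcal T_0\|_F^2=\sum_{i,j}\Pi_{ij}^3=(d-1)(d-2)/d$. For $d=2$ it is zero, so let $d\ge3$.

Let $z=\nabla\chi(g)$. By the upper bound in Equation (7), $z=\ell\sum_iw_iv_i$ for some $w\in\Delta$. Set $s=\|z\|^2/\ell^2=\|w\|^2-1/d$. The Cauchy-Schwarz inequality gives $\sum_iw_i^3\ge\|w\|^4$, hence:

$$\sum_i\langle z,v_i\rangle^3=\ell^3\Big(\sum_iw_i^3-\frac{3\|w\|^2}d+\frac2{d^2}\Big)\ge\ell^3s\Big(s-\frac1d\Big).\tag{8}$$

So every gradient longer than $r_0=\ell/\sqrt d$ is positively skewed.

Such gradients are common. By Euler's identity and the lower bound in Equation (7):

$$\|z\|\ge\frac{\chi(g)}{\|Qg\|}\ge\underline c\,\ell\,\frac{\langle v_1,g\rangle}{\|Qg\|}=\underline c\sqrt{d-1}\;\omega\,r_0,$$

where $\omega$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

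Our assumptions on $\rho$ give $\underline c\sqrt{d-1}\ge1.02$. The extreme cases are $3\sqrt2/4$ at $d=3$ and $5/(2\sqrt6)$ at $d=7$. Hence, the event $\|z\|\ge1.01r_0$ has positive probability for each $d$, with a lower bound depending only on $d$. As $d\to\infty$, the variable $\sqrt{d-1}\,\omega$ converges to a standard normal, while $\underline c\ge5/12$. So this probability is at least an absolute constant $p_0>0$.

Let $\Psi(r)=\mathbb E(\|z\|-r)_+/r$. For $r\ge$ 1/poly, it is poly-Lipschitz, and it is estimable by Lemma 3(ii). It exceeds $p_0/250$ for $r\le1.005r_0$, and vanishes for $r\ge\ell$. A search on a grid of poly size therefore finds an $r$ with $p_0/500\le\Psi(r)\le p_0/250$. Any such $r$ exceeds $1.005r_0$. Fix it, and define:

$$\mathcal T=\mathbb E\big[(\|z\|-r)_+\,z^{\otimes3}\big].$$

This tensor is estimable by Lemma 3(ii).

The function $\chi\circ O^\top$ is permutation invariant, so $Oz\in\mathcal H$ has a permutation-invariant law. Every symmetric cubic form on $\mathcal H$ is a multiple of the sum of the cubed coordinates. Hence, $\mathcal T$ is a multiple of $\mathcal T_0$. On the event $\|z\|>r$, we have $s\ge1.01/d$, so Equation (8) gives:

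$$\langle\mathcal T,\mathcal T_0\rangle\ge\frac{p_0\,r}{500}\cdot\frac{\ell^3}{100\,d^2}\ge\frac1{\mathrm{poly}}.$$

The multiple is thus positive and at least 1/poly. Since $\|\mathcal T_0\|_F$ is known, $\mathcal T_0$ is estimable.

**Step 7: The Objectives.** The rows of $O$ are $o_i=v_i+u/\sqrt d$. Using $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=Q$, we get, for every $y$:

$$\sum_i\langle o_i,y\rangle\,o_io_i^\top=\mathcal T_0(y,\cdot,\cdot)+\frac{Qyu^\top+uy^\top Q+\langle u,y\rangle I}{\sqrt d}.$$

So the left-hand side is estimable. For Gaussian $y$, its eigenvalues are independent standard normals, and all their gaps exceed $1/d^2$ with probability at least $1/2$. We redraw $y$ until the estimated gaps exceed $1/(2d^2)$.

Eigenvectors are poly-Lipschitz near a symmetric matrix with such gaps, and their signs are fixed by $\langle o_i,u\rangle=1/\sqrt d$. Hence, $PO$ is estimable for some $P\in\mathfrak S_d$.

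**Step 8: Calibration.** By Equation (7) and symmetry, $\chi(v_i)=c\,\ell\,(d-1)/d$ for every $i$, with a common $c\in[\underline c,1]$. So $\mu=cb/a=L^2\chi(v_i)\,d/(d-1)$ is estimable. By Equation (6):

$$T_\mu\,(PO)\,N=a^{-1}T_cPM.$$

We output an estimate of this matrix with error at most $\varepsilon/(2d^{3/2}L)$. This gives Equation (1) with $\lambda=1/a$.

If $F$ can be evaluated, then $n$ is estimable without queries, and so is $W_n$ by Lemma 4. We then output an estimate of $W_n(PO)N=PM$. ∎

### B.4 Proof of Corollary 1

For item 1, let $\widetilde w=P^\top T_cw=cP^\top w+(1-c)\mathbf 1/d$. This vector ranges over the stated set. Equation (1) gives $\|w^\top\widehat M/\lambda-\widetilde w^\top M\|\le\varepsilon$. So no policy improves on a maximizer by more than $\varepsilon\Lambda$ under $\widetilde w$, and hence none does so in every objective.

For item 2, we have $\|\widehat M/\lambda-PM\|\le\varepsilon'$. An improvement by more than $\varepsilon'\Lambda$ in every true objective is thus a strict improvement under $\widehat M$, which proves the first claim. By compactness, every $\pi$ is weakly dominated under $\widehat M$ by some $\widehat\pi$ on its front, which proves the second.

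For item 3, a known $F$ gives $c=1$. For a noisy Pareto model, let the singular values of $M$ lie in $[1/L_0,L_0]$. Apply Theorem 2 with $\rho=1+\min\{1/5,\varepsilon/(2L_0)\}$ and with $L\ge L_0$ given by Proposition 1. Then $(1-c)\|M\|\le2(\rho-1)L_0\le\varepsilon$. ∎

### B.5 Proof of Proposition 2

Let $O$ be a uniformly random orthogonal matrix, and let $M_\pm=\operatorname{diag}(4\sqrt d,\dots,4\sqrt d,\pm1)\,O$. Both instances satisfy the assumptions of Theorem 2. Fix a query $x$.

If $\|x\|\le1$, the last utility difference lies in $[-1,1]$ and does not affect the label. If $\|x\|>1$, write $Ox=\|x\|g/\|g\|$. Both instances answer $\parallel$ whenever $\|g\|\le2\sqrt d$, some $g_i>1/2$, and some $g_j<-1/2$, with $i,j<d$. This fails with probability at most $e^{-d/2}+2(0.7)^{d-1}\le3(0.7)^{d-1}$.

Run the learner on both instances with the same randomness. With $K$ queries, its two outputs differ with probability at most $3K(0.7)^{d-1}$.

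Since $\varepsilon\sqrt d<1$, Equation (1) forces $\mathbf 1^\top\widehat MO^\top e_d$ to be positive for $M_+$ and negative for $M_-$. Both runs succeed with probability at least $1/3$, so $3K(0.7)^{d-1}\ge1/3$. ∎

### B.6 Proof of Proposition 3

The MDP has one decision. Action *safe* leads to state $0$, with features $0$. Action *gamble* leads to a state $j\in\{1,\dots,7\}$, with features $e_j$. Each $j\le3$ has probability $0.32$, and each $j\ge4$ has probability $0.01$.

Given a Fano plane on $\{1,\dots,7\}$, set $M_{ij}=5/6$ if line $i$ contains $j$, and $M_{ij}=-1/6$ otherwise. The singular values of $M$ are $11/6$ and $\sqrt2$, so it has rank $7$.

Every column has three entries $5/6$ and four entries $-1/6$. Every difference of two columns has two entries $1$, two entries $-1$, and three zeros. So, under a neutral model, the label laws do not depend on the plane.

If $\{1,2,3\}$ is a line, every line meets it. Then *gamble* beats *safe* by at least $0.32-1/6>0.1$ in every objective. If it is not a line, some line avoids it. In that objective, *gamble* has value $0.03-1/6<0$, so *safe* is the unique maximizer and is Pareto optimal. ∎

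## C Auxiliary Lemmas

**Lemma 1 (Overgroups of the Permutations).**

- *(i) Every invertible matrix that normalizes $\mathfrak S_d$ has the form $\lambda T_cP$, with $\lambda,c\ne0$ and $P\in\mathfrak S_d$.*
- *(ii) Let $d\ge4$, and let $G\supsetneq\mathfrak S_d$ be a closed group of orthogonal matrices fixing $\mathbf 1$. Then $T_{-1}\in G$.*

*Proof.* (i) Conjugation preserves $\operatorname{rank}(P-I)$, which equals $1$ exactly for transpositions. An automorphism of $\mathfrak S_d$ that preserves transpositions is inner. So, up to a permutation, the matrix commutes with $\mathfrak S_d$, and is a combination of $\mathbf A$ and $\Pi$.

(ii) We view $G$ as acting on $\mathcal H$, where $T_{-1}=-I$. If $G$ is infinite, its Lie algebra is a nonzero $\mathfrak S_d$-submodule of $\mathfrak{so}(\mathcal H)\cong\bigwedge^2\mathcal H$. This module is irreducible (Fulton and Harris, 1991, Proposition 3.12). So $G$ contains all rotations and a reflection, and hence contains $-I$.

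Suppose that $G$ is finite and $-I\notin G$. The reflections in $G$ generate a normal subgroup $G_0\supseteq\mathfrak S_d$, which is an irreducible reflection group of rank $d-1\ge3$. The only such groups without $-I$ have type $A_{d-1}$, type $D_{d-1}$ with $d-1\ge5$ odd, or type $E_6$ (Humphreys, 1990, Chapter 2 and Section 3.19).

Type $E_6$ has order $51840$, which is not divisible by $7$, so it cannot contain $\mathfrak S_7$. Type $D_{d-1}$ maps onto $\mathfrak S_{d-1}$ with a $2$-group as kernel. Since $\mathfrak S_d$ has no nontrivial normal $2$-subgroup for $d\ge5$, it would embed in $\mathfrak S_{d-1}$, which is impossible.

So $G_0=\mathfrak S_d$. By (i), every element of $G$ acts on $\mathcal H$ as $\pm P$. Since $-I\notin G$, we get $G=\mathfrak S_d$, a contradiction. ∎

**Lemma 2 (Acceptance Gauge).** *Under the assumptions of Theorem 2, let $h(\delta)=\inf\{s>0:F(\delta/s)\ge1/(2L)\}$. Then:*

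- *(i) $h$ is sublinear, permutation invariant, and nonincreasing, and $h(\delta)\le L\max_i(-\delta_i)_+$.*
- *(ii) $\|\delta\|_\infty/L\le n(\delta)\le L\|\delta\|_\infty$.*
- *(iii) For $R'\ge L$, the slice $\mathcal S=\{\theta\in\mathcal H:h(R'(\mathbf 1-\theta))\le1\}$ contains $\{\theta\in\mathcal H:\theta\le\mathbf 1\}$ and is contained in $\{\theta\in\mathcal H:\theta\le\mathbf 1/\underline c\}$.*
- *(iv) $h_B$ is estimable for every poly $B\ge1$.*

*Proof.* (i) Sublinearity and invariance follow from (R1), and the bound from (R2). A sublinear function that vanishes on the nonnegative orthant is nonincreasing.

Since $F(0)\ge1/L$, log-concavity along rays gives, for $\eta\in(0,1)$:

$$h(\delta)\le1-\eta\ \Rightarrow\ F(\delta)\ge\frac{2^\eta}{2L},\qquad h(\delta)>1\ \Rightarrow\ F(\delta)<\frac1{2L}.\tag{9}$$

With $t=\mathbf 1-\rho e_1$, condition (R3) then yields $h(t)\ge1/L$.

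(ii) The upper bound follows from (i). If $\|\delta\|_\infty=1$, a permutation of $\delta$ or $-\delta$ is at most $\mathbf 1-2e_1\le t$. Hence, $n(\delta)\ge h(t)\ge1/L$.

(iii) The first inclusion follows from (i). Suppose that some $\theta\in\mathcal S$ has $\theta_1>1/\underline c$. The set $\mathcal S$ is convex and permutation invariant, and contains $0$. Averaging $\theta$ over the permutations that fix the first index, and then shrinking, shows that $\mathcal S$ contains:

$$\theta'=\frac{d}{(d-1)\underline c}\,\Pi e_1=\frac{\rho}{1-\rho/d}\,\Pi e_1.$$

However, $\mathbf 1-\theta'=t/(1-\rho/d)$, so $h(R'(\mathbf 1-\theta'))>1$, a contradiction.

(iv) We bisect over $s\in[\|x\|/B,\,L^2\|x\|]$, querying $x/s$, which has norm at most $B$. By Equation (9) and Hoeffding's inequality, $O(L^2\eta^{-2}\log(1/\zeta))$ repetitions distinguish $h(Mx)\le(1-\eta)s$ from $h(Mx)>s$. ∎

**Lemma 3 (Estimation Rules).** *Let $\Phi$ be an estimable, poly-Lipschitz function on a Euclidean space of dimension $K\le k^2$.*

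- *(i) $\mathbb E\Phi(g)$ and $\mathbb E[\Phi(g)g]$ are estimable. So is $\Phi(y)$ for every estimable $y$ of poly norm.*
- *(ii) If $\Phi$ is convex and $\Gamma$-Lipschitz, then, for all $v$ and $\eta>0$:*
$$\mathbb E\Big|\frac{\Phi(g+\eta v)-\Phi(g)}\eta-\partial_v\Phi(g)\Big|^2\le2\Gamma^2\eta\|v\|^3.$$
*Hence, $\mathbb E\,\Theta(\nabla\Phi(g))$ is estimable for every explicit $\Theta$ that is poly-Lipschitz on $[-\Gamma,\Gamma]^K$.*
- *(iii) Let $\mathcal X$ be a compact convex set of poly radius, with an efficient projection. If $\Phi$ is (1/poly)-strongly convex on a (1/poly)-neighborhood of $\mathcal X$, its minimizer on $\mathcal X$ is estimable. Here, $\Phi$ need only be defined on that neighborhood.*

*Proof.* (i) Use empirical means, Gaussian tail bounds, and the Lipschitz property.

(ii) By convexity, the quotient lies between $\partial_v\Phi(g)$ and $\partial_v\Phi(g+\eta v)$. Both are bounded by $\Gamma\|v\|$, and the laws of $g$ and $g+\eta v$ are within $\eta\|v\|/2$ in total variation. So the error lies in $[0,2\Gamma\|v\|]$ and has mean at most $\Gamma\eta\|v\|^2$. Applying this to each coordinate gives the last claim.

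(iii) Average $\Phi$ over a ball of radius $\eta$, which changes it by at most $\eta\cdot$poly. The average is convex. Its gradient at $y$ is $(K/\eta)\,\mathbb E[\Phi(y+\eta v)v]$, with $v$ uniform on the unit sphere, and is therefore estimable. Projected gradient descent with these estimates reaches a value within $\eta\cdot$poly of the minimum in polynomially many steps. Strong convexity turns this into a bound on the distance from the minimizer. ∎

**Lemma 4 (Gaussian Position).** *Let $\nu$ be a norm on $\mathbb R^K$, with $K\le k$. For invertible $W$, let $J_\nu(W)=\mathbb E\,\nu(Wg)-\log|\det W|$.*

- *(i) $J_\nu$ has a unique positive definite minimizer $W_\nu$. Its minimizers are the matrices $W_\nu O$ with $O$ orthogonal.*
- *(ii) For a minimizer $W$, the norm $\Phi(y)=\nu(Wy)$ satisfies $\mathbb E[g\,\nabla\Phi(g)^\top]=I$ and $\|y\|\le\Phi(y)\le2K\|y\|$.*
- *(iii) If $\nu$ is estimable and $\nu(x)/\|x\|$ lies between 1/poly and poly, then $W_\nu$ is estimable.*

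*Proof.* (i) We have $J_\nu(WO)=J_\nu(W)$, so the polar decomposition reduces the problem to positive definite $W$. There, $J_\nu$ is strictly convex, and it diverges at the boundary and at infinity.

(ii) The identity is the first-order condition for the perturbations $W(I+sH)$, with $H$ arbitrary. Its trace and Euler's identity give $\mathbb E\Phi(g)=K$. For a unit vector $y$:

$$1=\mathbb E\big[\langle g,y\rangle\langle\nabla\Phi(g),y\rangle\big]\le\Phi(y).$$

Jensen's inequality gives $K=\mathbb E\Phi(g)\ge\mathbb E\Phi(\langle g,y\rangle y)=\sqrt{2/\pi}\,\Phi(y)$.

(iii) By (ii), the spectrum of $W_\nu$ lies in a known interval with endpoints 1/poly and poly. Let $\mathcal X$ be the set of symmetric matrices with spectrum in this interval. Projection onto $\mathcal X$ clips the eigenvalues. On a (1/poly)-neighborhood of $\mathcal X$, the function $J_\nu$ is estimable and poly-Lipschitz, and its log-determinant term makes it (1/poly)-strongly convex. Lemma 3(iii) concludes the proof. ∎
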